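# The Price of Conditional Scores in Assessing Gaussian Generative Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Stein-type tests for generative models spend two resources besides the observed data: evaluations of conditional scores and draws from the generator. Xu and Reinert (2022) economise on the first by re-sampling coordinates, and suggest economising on the second by replacing Monte Carlo calibration. We determine how far such savings can go when data and model are centred Gaussian on $\mathbb R^m$ and the scores are exact.

Suppose a test has $n\gg m$ observations, $N\ge0$ generator draws and $Q$ adaptively chosen score evaluations, where $m\log m\ll Q\le D=m(m+1)/2$. As $m\to\infty$, the optimal worst-case power at level $\alpha$ and relative Frobenius distance $\varepsilon\le1$ is

$$\Phi\left(\frac{n\varepsilon^2}{2m}\sqrt{1-\Big(1-\frac QD\Big)\Big(\frac n{n+N}\Big)^2}-z_\alpha\right)+o(1).$$

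An explicit test attains this value. Without generator draws, keeping the optimal order of sample size takes order $m^2$ evaluations, as many as reading off the whole model. With $N=n$, a nearly linear number of evaluations retains three quarters of the squared signal, whereas unlimited evaluations of $o(m)$ coordinates retain at most one quarter.

## 1 Introduction

Before synthetic data are used, one would like to check their generator against real observations. In high dimensions the check itself can be expensive, so it matters which computational shortcuts cost statistical power.

The non-parametric kernel Stein discrepancy (NP-KSD) test of Xu and Reinert (2022) is built from univariate conditional scores. To reduce its cost, only $B$ re-sampled coordinates enter the statistic. Their Theorem 3.2 gives a $B^{-1/2}$ approximation rate, and their experiments show power growing with $B$. The null distribution is simulated from the generator, and they name cheaper calibration, such as a wild bootstrap, as a research direction. This leaves open what the best test could do with the same resources.

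For a centred Gaussian model with precision matrix $\Lambda$, the difficulty is easy to locate. The likelihood ratio test needs $\operatorname{tr}(\Lambda\widehat\Sigma)$, where $\widehat\Sigma$ is the sample covariance, and this takes only $m$ conditional scores. It also needs the normalising constant, which scores do not display. Further evaluations and generator draws are two ways of compensating for that missing number.

**Our contributions.** We work with centred Gaussians, exact scores and $n\gg m$.

- We bound the power of every adaptive test in terms of its generator draws, coordinates and evaluations (Theorem 3.1).
- We attain the bound, including its constant, when all coordinates are available and $Q\gg m\log m$ (Theorem 3.2).
- We show that the resulting formula fails for $Q=o(m)$, so its range is optimal up to the logarithm (Proposition 3.3).

The bounds on power also apply to tests designed for any larger class containing the centred Gaussians.

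Section 2 sets up the problem and Section 3 states the results. Section 4 illustrates them and Section 5 lists open questions. Proofs are in the appendices.

## 2 Conditional scores and budgeted goodness-of-fit tests

**Notation.** We write $|\cdot|$ for the Euclidean, Frobenius or Hilbert–Schmidt norm and $\|\cdot\|$ for the operator norm. The space $\mathbb S$ of symmetric $m\times m$ matrices has dimension $D$. Its subspace of matrices supported on $k$ given rows and the corresponding columns has dimension

$$D_k=km-k(k-1)/2 .$$

The level $\alpha\in(0,1)$ is fixed, $\Phi$ is the standard normal distribution function, and $z_\alpha=\Phi^{-1}(1-\alpha)$.

**Model and separation.** The data law is $p=\mathcal N(0,\Sigma)$ and the generator law is $q=\mathcal N(0,\Lambda^{-1})$. Both matrices are positive definite and unknown, with no restriction on their condition numbers. Put

$$d(p,q)=|\Lambda^{1/2}\Sigma\Lambda^{1/2}-I| .$$

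Up to absolute constants, $\min\{1,d(p,q)\}$ is the total variation distance (Devroye et al., 2018). The conditional score of coordinate $i$ is

$$s^{(i)}(x)=\partial_i\log q(x^{(i)}\mid x^{(-i)})=-e_i^\top\Lambda x .$$

Thus a product $\Lambda x$ costs $m$ evaluations. So does $\operatorname{tr}(\Lambda M)=\sum_ie_i^\top\Lambda(Me_i)$ for any known matrix $M$.

**Testing procedures.** An *$(N,B,Q)$-test* receives independent samples $X_1,\dots,X_n\sim p$ and $Y_1,\dots,Y_N\sim q$. It selects at most $B$ coordinates, possibly at random, independently of the samples and the model. It then evaluates $s^{(i)}(x)$ at most $Q$ times, with $i$ among the selected coordinates. Each pair $(i,x)$ may depend on both samples and on all earlier answers.

The case $B=m$ places no restriction on coordinates. At most $D_B$ evaluations are linearly independent, so we take $Q\le D_B$.

This model grants the score-fitting stage of NP-KSD perfect accuracy at no cost, and $N$ counts only the draws that the test itself sees. Monte Carlo calibration with $b$ batches has $N=bn$. A wild bootstrap has $N=0$.

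A test has level $\alpha$ if it rejects with probability at most $\alpha$ whenever $p=q$. The optimal worst-case power is

$$\beta^*=\sup_{\text{level-}\alpha\ (N,B,Q)\text{-tests}}\ \ \inf_{d(p,q)\ge\varepsilon}\ \mathbb P(\text{reject}).$$

All parameters other than $\alpha$ may vary with $m$. Throughout we assume

$$m\to\infty,\qquad n/m\to\infty,\qquad 0<\varepsilon\le1, \tag{1}$$

and we write

$$\lambda=\frac{n\varepsilon^2}{2m},\qquad w=\frac n{n+N},\qquad \eta=(m/n)^{1/5}.$$

## 3 Power envelopes for conditional-score tests

**A bound for all tests.** Define

$$\rho=(1-w)^2+2w(1-w)\frac{D_B}D+w^2\frac QD . \tag{2}$$

The first term comes from comparing the two samples. The second depends on how many coordinates are available, and the third on how many evaluations are made.

**Theorem 3.1.** *Assume (1), $Q\to\infty$ and $Q\le D_B$. Assume also that $B=m$, or $N=0$, or $N/m\to\infty$. Then*

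$$\beta^*\le\Phi(\lambda\sqrt\rho-z_\alpha)+o(1).$$

The alternatives in the proof have a rotation-invariant law. The bound therefore does not rely on hiding a discrepancy in a few coordinates.

**An optimal assessment procedure.** For positive definite $\Gamma$ and an $m\times k$ matrix $U$ of rank $k$, put

$$\Gamma_\perp=\Gamma-\Gamma U(U^\top\Gamma U)^{-1}U^\top\Gamma .$$

For symmetric $\Gamma$ and $\Omega$, put

$$h_{\Gamma,\Omega}(x,y)=(x^\top\Gamma y)(x^\top\Omega y)-x^\top\Omega x-y^\top\Omega y .$$

The kernel $h_{\Lambda,\Omega}+\operatorname{tr}(\Omega\Lambda^{-1})$ has mean zero under $q$ in each argument, as a Stein kernel does. Its additive constant is unknown. The following test takes a difference of two such statistics, in which the unknown part cancels.

> **Algorithm 1. Assessment with $Q$ conditional scores**
>
> Set $t=\lceil\log m\rceil$. Let $k\le m$ be the largest integer with $D_k+m(t+2)\le Q$.
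>
> 1. Form the uncentred sample covariance $\widehat\Sigma_0$ of $\lceil\sqrt{nm}\rceil$ observations. Draw $g\sim\mathcal N(0,I)$. With $M_0=\widehat\Sigma_0^{1/2}\Lambda\widehat\Sigma_0^{1/2}-I$, reject if $|M_0^tg|>\eta^t|g|$.
> 2. Reject if $|n^{-1}\sum_{i\le n}X_i^\top\Lambda X_i-m|>m^{3/4}n^{-1/2}$.
> 3. Take $k$ observations not used in Step 1 as the columns of $U$, and obtain $\Lambda U$. Set $\Omega'=(\widehat\Sigma_0^{-1})_\perp$ and $\Omega=\Omega'+\Lambda-\Lambda_\perp$.
> 4. Let $T_1$ be the average of $h_{\Lambda,\Omega}$ over distinct pairs of the $n_1$ observations not used in Steps 1 and 3. Pool these observations with the $N$ generator draws, and let $T_2$ be the average of $h_{\Lambda_\perp,\Omega'}$ over distinct pairs in the pool.
> 5. Reject if $T:=T_1-T_2+k$ exceeds $2z_\alpha m\sqrt\rho/n$, with $\rho$ given by (2) at $B=m$. Otherwise do not reject.

**Theorem 3.2.** *Assume (1), $B=m$, $Q\le D$ and $Q/(m\log m)\to\infty$. For every sequence $N\ge0$,*

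$$\beta^*=\Phi\Big(\lambda\sqrt{1-w^2(1-Q/D)}-z_\alpha\Big)+o(1). \tag{3}$$

*Algorithm 1 uses at most $Q$ evaluations and has size $\alpha+o(1)$ uniformly in $q$. It attains (3) whenever $\lambda\sqrt\rho$ is bounded away from zero.*

**Choosing coordinates adaptively.** A test restricted to few coordinates does not recover (3) by choosing them from the data.

**Proposition 3.3.** *Consider a level-$\alpha$ test that makes any finite number of evaluations, involving at most $B$ adaptively chosen coordinates.*

*(i) If $N=0$, its worst-case power is at most $\alpha+B/m$, for every $n$.*

*(ii) If (1) holds, $B=o(m)$ and $\liminf N/n>0$, its worst-case power is at most $\Phi(\lambda(1-w)-z_\alpha)+o(1)$.*

A test with $Q$ evaluations touches at most $Q$ coordinates. Hence (3) fails in general for $Q=o(m)$.

**Related works.** For fully known $q$, Cai and Ma (2013) found the separation rate $\varepsilon^2\asymp m/n$ and a U-statistic test with limiting power $\Phi(\lambda-z_\alpha)$. This is the endpoint $Q=D$ of (3). Butucea and Zgheib (2016) obtained sharp constants for structured covariance alternatives, and Li and Chen (2012) studied a two-sample U-statistic. Our statistic is modelled on these. None of these works limits access to the scores.

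Gorham et al. (2020) proved convergence guarantees for subsampled Stein operators, and Singhal et al. (2019) built discrepancies from complete conditionals. The minimax theory of KSD (Hagrass et al., 2024; Cribeiro-Ramallo et al., 2025) treats the score as freely available. Gerber and Polyanskiy (2022) found a product trade-off between real and simulated sample sizes when choosing between two simulators, without scores. We know of no earlier sharp joint trade-off between observations, generator draws and score evaluations.

The proof of Theorem 3.1 uses random alternatives as in Ingster and Suslina (2003). Conditioning a random matrix on adaptive queries follows Simchowitz et al. (2018) and Braverman et al. (2020). Here the test also holds data that depend on the matrix. We handle this with a prior that cancels the normalising constant of the likelihood, a device akin to the Hubbard–Stratonovich transformation.

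## 4 Illustrations

The statements in this section are consequences of the theorems; no simulations are involved.

**Removing Monte Carlo calibration.** For $N=0$, formula (3) becomes

$$\Phi\Big(\frac{n\varepsilon^2\sqrt Q}{\sqrt2\,m^2}-z_\alpha\Big)+o(1).$$

Dividing the evaluations by four must be paid for by doubling the real data. For fixed $\varepsilon$, a budget of $Q=n$ evaluations requires $n\asymp m^{4/3}$, compared with $n\asymp m$ for a known model.

If $n=O(m/\varepsilon^2)$ and $Q=o(m^2)$, no test with $N=0$ has worst-case power above $\alpha+o(1)$. To see this, enlarge $n$ and $Q$ slowly enough that Theorem 3.1 applies while $\lambda\sqrt\rho\to0$.

**Using few generator draws.** If $N\ll n$ and $m\log m\ll Q\ll m^2$, then $\rho\sim 2N/n+Q/D$. One generator draw is therefore worth about $m^2/n$ score evaluations.

**Re-sampling coordinates.** Table 1 gives the factor $\sqrt\rho$ that multiplies the known-model signal $\lambda$. With all coordinates and a nearly linear budget, $N=7n$ retains 99% of the signal. With $o(m)$ coordinates, the same figure asymptotically requires $N\ge99n$.

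| Access to scores | $N=0$ | $N=n$ | $N=3n$ | $N=7n$ |
|---|---|---|---|---|
| $B=o(m)$, any $Q$ (upper bound) | 0 | 0.50 | 0.75 | 0.88 |
| $B=m/8$, any $Q$ (upper bound) | 0.48 | 0.65 | 0.82 | 0.91 |
| $B=m/2$, any $Q$ (upper bound) | 0.87 | 0.90 | 0.94 | 0.97 |
| $B=m$, $m\log m\ll Q\ll m^2$ (attained) | 0 | 0.87 | 0.97 | 0.99 |

*Table 1: Limiting values of $\sqrt\rho$.*

## 5 Conclusion and future directions

For centred Gaussian models with $n\gg m$, one can keep the optimal order of sample size with few score evaluations, or with no generator draws, but not with both savings at once. Formula (3) gives the exact exchange rate for $Q\gg m\log m$.

The window $m\lesssim Q\lesssim m\log m$ remains open, as does the exact constant when $n\asymp m$. We do not claim that Theorem 3.1 is attained for $B<m$.

Algorithm 1 relies on Gaussianity and on exact scores at points other than the observations. Its behaviour with fitted scores would need separate study. Scores conditioned on summary statistics are generally non-linear in $\Lambda$ and are not covered by our bounds.

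## Appendix A. Auxiliary results

We use four standard facts. Here $C$ denotes an absolute constant.

**(F1)** The sample covariance of $\ell\ge m$ standard Gaussian vectors is within $O_P(\sqrt{m/\ell})$ of $I$ in operator norm. A standard Gaussian element $G$ of $\mathbb S$ has $\mathbb E\|G\|^4\le Cm^2$ (Vershynin, 2018, Chapter 4).

**(F2)** Under the standard Gaussian measure, $\operatorname{Var}f\le\mathbb E|\nabla f|^2$. Under Haar measure on $SO(m)$, a function that is 1-Lipschitz in Frobenius norm has variance at most $C/m$ (Meckes, 2019, Chapter 5).

**(F3)** A polynomial $f$ of degree at most four in Gaussian variables satisfies $\mathbb Ef^4\le C(\mathbb Ef^2)^2$ (Janson, 1997, Theorem 5.10).

**(F4)** Let $Z_l$ be independent. Let $f_{ll'}=f_{l'l}$ be a function of $(Z_l,Z_{l'})$ with conditional mean zero given either argument, and let $v=\operatorname{Var}\sum_{l<l'}f_{ll'}$. Suppose the sums over distinct indices of

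$$\mathbb Ef_{ij}^4,\qquad \mathbb Ef_{ij}^2f_{il}^2,\qquad |\mathbb Ef_{ij}f_{jl}f_{ll'}f_{l'i}|$$

are all $o(v^2)$. Then $v^{-1/2}\sum_{l<l'}f_{ll'}\Rightarrow\mathcal N(0,1)$ (de Jong, 1987, Proposition 3.2).

**Lemma A.1.** *Let $Z_l\sim\mathcal N(0,\Sigma_l)$ be independent, with $\max_l\|\Sigma_l-I\|\to0$, and put $\xi_l=Z_lZ_l^\top-\Sigma_l$. Let $\mathcal M_{ll'}=\mathcal M_{l'l}$ be self-adjoint operators on $\mathbb S$, and put $V=\sum_{l\ne l'}|\mathcal M_{ll'}|^2$. Then $\sum_{l\ne l'}\langle\xi_l,\mathcal M_{ll'}\xi_{l'}\rangle$ has mean zero and variance $(8+o(1))V$. It is asymptotically normal if*

$$\max_l\sum_{l'\ne l}|\mathcal M_{ll'}|^2=o(V)\qquad\text{and}\qquad\sum_{l\ne l'}\|\mathcal M_{ll'}\|^2=o(V).$$

*Proof.* The covariance operator of $\xi_l$ is $\mathcal C_l:H\mapsto2\Sigma_lH\Sigma_l$, whose eigenvalues are $2+o(1)$. The variables $f_{ll'}=2\langle\xi_l,\mathcal M_{ll'}\xi_{l'}\rangle$, $l<l'$, are uncorrelated, with variances $(16+o(1))|\mathcal M_{ll'}|^2$. This gives the variance.

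By (F3) and Cauchy–Schwarz, the first two sums in (F4) are at most $CV\max_l\sum_{l'}|\mathcal M_{ll'}|^2$. A term of the third sum equals

$$16\,|\operatorname{tr}(\mathcal C_i\mathcal M_{ij}\mathcal C_j\mathcal M_{jl}\mathcal C_l\mathcal M_{ll'}\mathcal C_{l'}\mathcal M_{l'i})|\le C\|\mathcal M_{ij}\|\,\|\mathcal M_{ll'}\|\,|\mathcal M_{jl}|\,|\mathcal M_{l'i}| .$$

By Cauchy–Schwarz these terms sum to at most $CV\sum\|\mathcal M_{ll'}\|^2$. ∎

## Appendix B. Proofs

### B.1 Proof of Theorem 3.1

The claim is trivial where $\lambda\sqrt\rho\to\infty$. Passing to subsequences, assume that $\lambda\sqrt\rho\to b<\infty$ and that the bounded scalar sequences below converge. Fix $c\in(0,1)$ and set

$$L=n+N,\qquad \nu=n(1-w)=Nw,\qquad \kappa=(1+4\eta)L,$$

$$\sigma=\frac{(1+c)\varepsilon}m,\qquad r^2=\frac{\sigma^2}{1+\nu\sigma^2},\qquad a=\nu r^2m .$$

Since $\rho\ge(1-w)^2$, the quantity $\nu\sigma^2m=2(1+c)^2\lambda(1-w)$ is bounded. Hence $r\sim\sigma$ and

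$$a\varepsilon^2=O\Big(\frac{m(1-w)}{n\rho}\Big).$$

The right side vanishes if $N=0$. It is $O(m/n)$ if $B=m$, because then $\rho\ge1-w$. It is $O(m/\nu)=o(1)$ if $N/m\to\infty$. In every case,

$$a=O(1),\qquad a\varepsilon^2\to0. \tag{4}$$

Steps 1–3 use only (1) and (4).

**Step 1: the priors.** For $\theta\in\mathbb S$ of small operator norm, let $p_\theta$ be the centred Gaussian with covariance $\Sigma_\theta=(I-\sqrt2\theta)^{-1}$. Its density relative to $p_0$ is $\exp(\langle\theta,\tau(x)\rangle-A(\theta))$, where

$$\tau(x)=\frac{xx^\top-I}{\sqrt2},\qquad A(\theta)=-\frac12\log\det(I-\sqrt2\theta)-\frac{\operatorname{tr}\theta}{\sqrt2}.$$

The Hessian $\nabla^2A(\theta)$ is the operator $H\mapsto\Sigma_\theta H\Sigma_\theta$. Its trace is

$$F(\theta)=\tfrac12\big((\operatorname{tr}\Sigma_\theta)^2+\operatorname{tr}\Sigma_\theta^2\big).$$

On $K=\{\|\theta\|\le\eta\}$, take the prior density

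$$\pi(\theta)\propto\exp\big(LA(\theta)-\kappa|\theta|^2/2\big).$$

Write $\theta_p,\theta_q$ for the parameters of $p,q$. Under the null mixture $\mathbb P_0$, draw $\theta\sim\pi$ and set $\theta_p=\theta_q=\theta$. Under the alternative mixture $\mathbb P_1$, draw independently $\theta\sim\pi$ and $E\sim\mathcal N(0,\sigma^2\mathrm{Id})$ in $\mathbb S$, and set

$$\theta_p=\theta-(1-w)E,\qquad\theta_q=\theta+wE .$$

We restrict $\mathbb P_1$, without renormalising, to $\mathcal G=\{\|E\|\le m^{-1/4}\}$, where both laws exist. Its mass tends to one by (F1). Moreover,

$$d(p,q)=\sqrt2\,|\Sigma_{\theta_p}^{1/2}E\Sigma_{\theta_p}^{1/2}|=(1+o_P(1))\sigma m,$$

so $d(p,q)\ge\varepsilon$ with probability tending to one.

**Step 2: the null posterior is Gaussian up to $o(1)$.** Put $S=\sum_i\tau(X_i)$, $S'=\sum_j\tau(Y_j)$ and $\widehat\theta=(S+S')/\kappa$. The factor $e^{LA(\theta)}$ in $\pi$ cancels against the likelihood. The posterior under $\mathbb P_0$ is therefore exactly $\mathcal N(\widehat\theta,\kappa^{-1}\mathrm{Id})$ conditioned on $K$.

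By (F1), uniformly in $\theta\in K$,

$$\|\widehat\theta\|\le\frac{\eta}{(1+4\eta)(1-\sqrt2\eta)}+O_P(\sqrt{m/L})\le\eta-2\eta^2+o_P(\eta^2).$$

The Gaussian fluctuation around $\widehat\theta$ has operator norm $O_P(\sqrt{m/\kappa})=o_P(\eta^2)$. Thus dropping the conditioning on $K$, while keeping the law of the samples, changes the joint law by $o(1)$ in total variation.

**Step 3: a change of measure.** Put $W=wS'-(1-w)S$. Under $\mathbb P_0$ and given $\theta$, it has mean zero and covariance $\nu\nabla^2A(\theta)$.

Define an auxiliary law $\mathbb P_*$ as follows. Draw $(\theta,X,Y)$ from $\mathbb P_0$ and an independent standard Gaussian $G\in\mathbb S$. Set $E=r(G+rW)$ and $\theta_q=\theta+wE$.

We have

$$\langle\theta_p,S\rangle+\langle\theta_q,S'\rangle=\langle\theta,S+S'\rangle+\langle E,W\rangle .$$

Completing the square in $E$ gives, on $\mathcal G$,

$$\log\frac{d\mathbb P_1}{d\mathbb P_*}=\frac D2\log\Big(1-\frac am\Big)+\frac{r^2}2|W|^2-R, \tag{5}$$

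where

$$R=nA(\theta-(1-w)E)+NA(\theta+wE)-LA(\theta)-\nu|E|^2/2 .$$

All estimates in this step are under $\mathbb P_*$. We have $\|G\|=O_P(\sqrt m)$, $|G|=O_P(m)$ and $|rW|=O_P(\sqrt m)$. Hence $\|E\|=O_P(r\sqrt m)$, $|E|=O_P(rm)$ and $\mathbb P_*(\mathcal G)\to1$.

Expand the log-determinant in $R$. The linear terms cancel. For $j\ge2$ we have $n(1-w)^j+Nw^j\le\nu$, with equality at $j=2$. With $\mathcal H=\nabla^2A(\theta)-\mathrm{Id}$, which has $\|\mathcal H\|=O(\eta)$, this gives

$$R=\frac\nu2\langle E,\mathcal HE\rangle+O\big(\nu|\operatorname{tr}[(\Sigma_\theta E)^3]|\big)+O\big(\nu\|E\|^2|E|^2\big).$$

We treat the three terms in turn.

- Since $|\mathcal H|=O(\eta m)$ and $G$ is independent of $(\theta,W)$, the first term is $\frac a{2m}(\operatorname{tr}\mathcal H+O_P(\eta m))$. Here $\operatorname{tr}\mathcal H=F(\theta)-D$.
- The variable $\operatorname{tr}[(\Sigma_\theta G)^3]$ has mean zero and variance $O(m^3)$, by (F1) and (F2). Replacing $G$ by $G+rW$ changes it by $O_P(\sqrt m\cdot m\cdot\sqrt m)$. The second term is therefore $O_P(\nu r^3m^2)=O_P(a\varepsilon)$.
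- The third term is $O_P(\nu r^4m^3)=O_P(a\varepsilon^2)$.

By (4), all the error terms vanish. Expanding the logarithm in (5) yields

$$\log\frac{d\mathbb P_1}{d\mathbb P_*}=\frac{r^2}2\big(|W|^2-\nu F(\theta)\big)-\frac{a^2}8+o_P(1). \tag{6}$$

Given $\theta$, write $W=2^{-1/2}\sum_lc_l\xi_l$ over the pooled sample, with $\xi_l$ as in Lemma A.1. The weights satisfy $|c_l|\le1$ and $\sum c_l^2=\nu$.

The diagonal part of $|W|^2$ has mean $\nu F(\theta)$. Its variance is $O(\nu m^3)$, since $\operatorname{Var}|\xi_l|^2=O(m^3)$ by (F2). Its centred contribution to (6) thus has variance $O(a\varepsilon^2)\to0$.

For the off-diagonal part, apply Lemma A.1 with $\mathcal M_{ll'}=c_lc_{l'}\mathrm{Id}/2$, so that $8V=2D(\nu^2-\sum c_l^4)$. If $a\to0$, this part contributes $o_P(1)$. Otherwise $\nu\to\infty$, and both conditions of the lemma hold. In either case (6) converges in law to $\mathcal N(-v_1/2,v_1)$, where

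$$v_1=\lim a^2/4=(1+c)^4\lim\lambda^2(1-w)^2 .$$

Finally we remove the dependence on $\theta$. The function $F$ is $O(m^{3/2})$-Lipschitz on $K$; extend it to $\mathbb S$ with the same constant. By Step 2 and (F2), $F(\theta)$ differs from a function of the samples by $O_P(m^{3/2}\kappa^{-1/2})$. This changes (6) by $O_P(a\sqrt{m/\kappa})=o_P(1)$. Hence there is a function $\zeta$ of $(X,Y)$ alone such that

$$\log\frac{d\mathbb P_1}{d\mathbb P_*}=\zeta+o_P(1),\qquad\zeta\Rightarrow\mathcal N(-v_1/2,v_1). \tag{7}$$

**Step 4: adaptive evaluations.** Put $Z=\sqrt\kappa(\theta_q-\widehat\theta)$. The samples have the same law under $\mathbb P_0$ and $\mathbb P_*$. By Step 2, up to $o(1)$ in total variation, the law of $Z$ given the samples is

$$\mathcal N(0,\mathrm{Id})\ \text{ under }\mathbb P_0,\qquad\mathcal N(\mu,(1+\delta)\mathrm{Id})\ \text{ under }\mathbb P_*, \tag{8}$$

where $\mu=\sqrt\kappa\,wr^2W$ and $\delta=\kappa w^2r^2$. We work with these Gaussian laws. On answers that no positive definite model could produce, extend the test arbitrarily within its budget.

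Condition also on the internal randomness of the test, and enlarge its coordinate set to size $B$. Let $\Pi$ be the orthogonal projection onto matrices supported on the selected rows and columns. An evaluation of $s^{(i)}(x)$ is equivalent to observing $\langle Z,e_ix^\top+xe_i^\top\rangle$, and this direction lies in the range of $\Pi$.

Give the test a free first query in direction $\Pi\mu$, or in any direction of that range if $\Pi\mu=0$. Orthonormalise the later queries, skip redundant ones, and pad their total number to $Q'=\min(Q+1,D_B)$.

After conditioning an isotropic Gaussian on some linear functionals, its component orthogonal to them keeps its original law. By induction, the answers $z_1,\dots,z_{Q'}$ are independent. Under $\mathbb P_0$ they are standard normal. Under $\mathbb P_*$ they have variance $1+\delta$, the first has mean $|\Pi\mu|$, and the others have mean zero. Their log-likelihood ratio is

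$$\zeta'=-\frac{Q'}2\log(1+\delta)+\frac{\delta}{2(1+\delta)}\sum_jz_j^2+\frac{|\Pi\mu|z_1-|\Pi\mu|^2/2}{1+\delta}.$$

We claim that $|\Pi W|^2=(1+o_P(1))\nu D_B$. If $N=0$, both sides vanish. Otherwise $\nu\ge1/2$. Given $\theta$, the mean is $(1+O(\eta))\nu D_B$ and the off-diagonal variance is $O(\nu^2D_B)$. The diagonal variance is $O(\nu m^3)$ if $B=m$. In the remaining case $\nu\to\infty$, and it is $O(\nu D_B^2)$ by (F3). Chebyshev's inequality proves the claim.

Since $\kappa w\sim n$ and $D\sim m^2/2$, it follows that

$$|\Pi\mu|^2\xrightarrow{P}v_2=(1+c)^4\lim 2\lambda^2w(1-w)\frac{D_B}D,\qquad \frac{Q'\delta^2}2\to v_3=(1+c)^4\lim\lambda^2w^2\frac QD .$$

As $Q'\to\infty$, we have $\delta\to0$. Under $\mathbb P_0$ the answers are independent of the samples. So $\zeta'\Rightarrow\mathcal N(-(v_2+v_3)/2,\,v_2+v_3)$, asymptotically independently of $\zeta$. By (2),

$$v:=v_1+v_2+v_3=(1+c)^4b^2 .$$

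**Step 5: conclusion.** Let $\varphi$ be the rejection indicator of a level-$\alpha$ test. It is a function of the samples, the internal randomness and the answers $z_j$. For fixed $M,y>0$, put $\Xi=\min(e^\zeta,M)\min(e^{\zeta'},M)$. By (7) and Step 4,

$$\mathbb E_1(1-\varphi)\ge\mathbb E_*[(1-\varphi)\min(e^\zeta,M)]-o(1)\ge\mathbb E_0[(1-\varphi)\Xi]-o(1).$$

Since $(1-\varphi)\Xi\ge\min(\Xi,y)-y\varphi$, this is at least $\mathbb E_0\min(\Xi,y)-y\alpha-o(1)$.

Let $m\to\infty$ and then $M\to\infty$, and take $y=\exp(z_\alpha\sqrt v-v/2)$. With $g_0$ standard normal,

$$\liminf\mathbb E_1(1-\varphi)\ge\mathbb E\min(e^{\sqrt vg_0-v/2},y)-y\alpha=\Phi(z_\alpha-\sqrt v).$$

By Step 1, $\limsup\beta^*\le\Phi((1+c)^2b-z_\alpha)$. Letting $c\downarrow0$ completes the proof. ∎

### B.2 Proof of Theorem 3.2

For $B=m$, (2) reads $\rho=1-w^2(1-Q/D)$, so Theorem 3.1 gives one inequality in (3). Along subsequences with $\lambda\sqrt\rho\to0$, rejecting with probability $\alpha$ gives the other. It remains to analyse Algorithm 1. For statements about power, assume that $\lambda\sqrt\rho$ is bounded away from zero. We consider arbitrary sequences $(p,q)$, which makes the conclusions uniform.

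**Budget.** Steps 1 and 2 of the algorithm cost $mt$ and $m$ evaluations.

For the $j$th column $u_j$ of $U$, evaluate coordinates $j,\dots,m$ of $\Lambda u_j$. The equations $u_l^\top\Lambda u_j=u_j^\top\Lambda u_l$, $l<j$, determine the other coordinates, because the leading minors of $U$ are almost surely non-zero. So $\Lambda U$ costs $D_k$ evaluations.

The matrices $\Lambda-\Lambda_\perp$, $\Omega'$ and $\Omega$ are then known. Hence $T$ is a known affine function of $\Lambda$ and costs $m$ further evaluations. The total is at most $Q$, and $D_k=Q-O(m\log m)\sim Q$.

**The preliminary checks.** Put $\Delta=\Lambda^{1/2}\Sigma\Lambda^{1/2}-I$. Since $(m/n)^{1/4}=o(\eta)$, (F1) shows that with probability tending to one,

$$(1-\eta/2)\Sigma\preceq\widehat\Sigma_0\preceq(1+\eta/2)\Sigma . \tag{9}$$

If $\Delta=0$, then (9) gives $\|M_0\|\le\eta/2$, and Step 1 does not reject.

If $\|\Delta\|\ge4\eta$, then (9) gives $\|M_0\|\ge3\eta$. In that case $|M_0^tg|\ge m\eta^t|g_1|$, where $g_1$ is the component of $g$ along an eigenvector of largest absolute eigenvalue. Step 1 then rejects with probability tending to one.

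If $\|\Delta\|\le4\eta$, the quantity inside the absolute value in Step 2 has mean $\operatorname{tr}\Delta$ and variance $O(m/n)$. Step 2 therefore rejects with probability tending to zero if $\Delta=0$, and tending to one if $|\operatorname{tr}\Delta|\ge2m^{3/4}n^{-1/2}$.

As $\varepsilon^2\gtrsim m/n$, we need only analyse $T$ when $\Delta=0$, or when

$$|\Delta|\ge\varepsilon,\qquad\|\Delta\|\le4\eta,\qquad(\operatorname{tr}\Delta)^2/m=o(|\Delta|^2). \tag{10}$$

**The form of $T$.** The statistic is invariant under invertible linear changes of variable. For the analysis, take $\Lambda=I$ and $\Sigma=I+\Delta$. Condition on $U$ and on a matrix $\widehat\Sigma_0$ satisfying (9).

Let $P$ be the orthogonal projection onto the column space of $U$, and let $P'=I-P$. Then $\Lambda_\perp=P'$ and $\Omega=P+\Omega'$. The identity

$$x^\top\Gamma_\perp x=\min_{y\in\mathbb R^k}(x-Uy)^\top\Gamma(x-Uy)$$

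shows that $(1-o(1))P'\preceq\Omega'\preceq(1+o(1))P'$.

Define self-adjoint operators on $\mathbb S$ by

$$\langle H,\mathcal K_2H'\rangle=\operatorname{tr}(P'H\Omega'H'),\qquad\langle H,(\mathcal K_1+\mathcal K_2)H'\rangle=\operatorname{tr}(H\Omega H').$$

Let $\mathcal V=\{H\in\mathbb S:P'HP'=0\}$, which has dimension $D_k$. Block multiplication gives

$$\langle H,\mathcal K_2H\rangle=(1+o(1))|P'HP'|^2,\qquad\langle H,\mathcal K_1H\rangle=|PHP|^2+(2+o(1))|PHP'|^2 .$$

Thus $\mathcal K_1$ has range $\mathcal V$, $\mathcal K_2$ has range $\mathcal V^\perp$, and all their non-zero eigenvalues are $1+o(1)$.

For the pooled points $Z_l$, put $H_l=Z_lZ_l^\top-I$. Expanding the traces gives

$$\operatorname{tr}(H_l\Omega H_{l'})=h_{I,\Omega}(Z_l,Z_{l'})+\operatorname{tr}\Omega,\qquad\operatorname{tr}(P'H_l\Omega'H_{l'})=h_{P',\Omega'}(Z_l,Z_{l'})+\operatorname{tr}\Omega' .$$

Since $\operatorname{tr}\Omega-\operatorname{tr}\Omega'=k$, we obtain

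$$T=u\sum_{\substack{l\ne l'\\ \text{both observed}}}\langle H_l,(\mathcal K_1+\mathcal K_2)H_{l'}\rangle-u'\sum_{l\ne l'}\langle H_l,\mathcal K_2H_{l'}\rangle,$$

where $1/u=n_1(n_1-1)$ and $1/u'=(n_1+N)(n_1+N-1)$.

Put $\omega=u'/u$. Since $n_1\sim n$, we have $1-\omega=(1+o(1))(1-w^2)$. Therefore

$$\rho':=1-\omega+\omega D_k/D\sim\rho .$$

Write $H_l=\xi_l+\Delta$ for observations and $H_l=\xi_l$ for generator draws. This splits $T$ into its mean, a part linear in the $\xi_l$, and a quadratic part.

**The quadratic part.** Apply Lemma A.1, with $\mathcal M_{ll'}=u\mathcal K_1+(u-u')\mathcal K_2$ for two observations and $\mathcal M_{ll'}=-u'\mathcal K_2$ otherwise. Counting pairs gives

$$V\sim uD_k+(D-D_k)\Big[\frac{(u-u')^2}u+u'^2\Big(\frac1{u'}-\frac1u\Big)\Big]=uD\rho' .$$

The row sum of an observation is at most $V/n_1$, by symmetry. That of a generator draw is $O(D/n^3)=O(V/(n\rho))$, which is $o(V)$ because $\rho\ge Q/D\gg1/m$. Also $\sum\|\mathcal M_{ll'}\|^2=O(u)=o(V)$.

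The quadratic part is therefore asymptotically centred normal, with standard deviation $(1+o(1))\,2m\sqrt\rho/n$. When $\Delta=0$ it equals $T$, so the size tends to $\alpha$.

**The mean.** Now assume (10). The conditional mean of $T$ is

$$\gamma=\langle\Delta,\mathcal K_1\Delta\rangle+(1-\omega)\langle\Delta,\mathcal K_2\Delta\rangle=(1+o(1))\big[(1-\omega)|\Delta|^2+\omega J\big],$$

where $J=2|\Delta P|^2-|P\Delta P|^2$. We bound $J$ from below using the randomness of $U$.

The column space of $U$ has the law of that of $\Sigma^{1/2}O$, where $O$ consists of the first $k$ columns of a Haar matrix $\widetilde O\in SO(m)$. An orthonormal basis is $O_1=\Sigma^{1/2}O(O^\top\Sigma O)^{-1/2}$. Since $\Sigma$ commutes with $\Delta$,

$$|\Delta O_1|=(1+O(\eta))|\Delta O|,\qquad|O_1^\top\Delta O_1-O^\top\Delta O|\le C\eta|\Delta O| .$$

Hence $J=(1+o(1))J_0$, where

$$J_0=2|\Delta O|^2-|O^\top\Delta O|^2\ge|\Delta O|^2 .$$

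The quantity $J_0$ is the sum of the squared entries of $\widetilde O^\top\Delta\widetilde O$ lying in its first $k$ rows or columns. Each off-diagonal entry has second moment

$$\frac{|\Delta|^2-(\operatorname{tr}\Delta)^2/m}{(m-1)(m+2)},$$

and there are $2(D_k-k)$ such entries. By (10), $\mathbb EJ_0\ge(1-o(1))|\Delta|^2D_k/D$.

The map $\widetilde O\mapsto\sqrt{J_0}$ is $2\|\Delta\|$-Lipschitz. By (F2) its variance is $O(|\Delta|^2/m)$, which is $o(\mathbb EJ_0)$ because $D_k/m\to\infty$. Consequently $J\ge(1-o_P(1))|\Delta|^2D_k/D$, and

$$\gamma\ge(1-o_P(1))\rho\varepsilon^2 .$$

**The linear part.** It equals

$$\frac2{n_1}\sum_{\text{observed}}\big\langle(\mathcal K_1+(1-\omega)\mathcal K_2)\Delta,\xi_l\big\rangle-2n_1u'\sum_{\text{generated}}\langle\mathcal K_2\Delta,\xi_l\rangle .$$

As $Nn_1^2u'^2=O((1-\omega)/n)$, its conditional variance is $O(\gamma/n)$. Also $n\rho\varepsilon^2=2m\lambda\rho\gtrsim m\sqrt\rho\to\infty$. The linear part is therefore $o_P(\gamma)$.

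Combining the three parts, $nT/(2m\sqrt\rho)$ is at least $(1-o_P(1))\lambda\sqrt\rho$ plus an asymptotically standard normal variable. This gives the power in (3).

Finally, let $\alpha_m\to\alpha$ be the largest null rejection probability of Algorithm 1. Keeping each rejection with probability $\min(1,\alpha/\alpha_m)$ gives a level-$\alpha$ test with the same limiting power. ∎

### B.3 Proof of Proposition 3.3

(i) Take $\Sigma=I$ and $\Lambda=I+\varepsilon e_ie_i^\top$, with $i$ uniform on $\{1,\dots,m\}$. Then $d(p,q)=\varepsilon$, and only $s^{(i)}$ differs from the scores of $\mathcal N(0,I)$. Couple the run of the test with its run under $p=q=\mathcal N(0,I)$. The two runs agree unless the latter evaluates coordinate $i$, which has probability at most $B/m$. The average power is thus at most $\alpha+B/m$.

(ii) We may pass to a subsequence on which $\lambda$ is bounded, since the claim is trivial where $\lambda\to\infty$. Then $\varepsilon\to0$ and (4) holds. Hence (7) and (8) hold as well.

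By (F1), $\|W\|=O_P(\sqrt{\nu m})$. This gives $\|\mu\|^2=O_P(1/m)$, and we also have $\delta=O(1/m)$.

Orthonormalise the query directions as $H_1,H_2,\dots$, this time without a free query. There are at most $Bm$ of them, and every matrix in their span has rank at most $2B$. On every run, therefore,

$$\sum_j\langle\mu,H_j\rangle^2\le2B\|\mu\|^2 .$$

Given the samples and the earlier answers, the $j$th answer is $\mathcal N(0,1)$ under the first law in (8) and $\mathcal N(\langle\mu,H_j\rangle,1+\delta)$ under the second. By the chain rule, the Kullback–Leibler divergence of the second law of the answers from the first is at most

$$B\|\mu\|^2+Bm\delta^2/4=O_P(B/m)=o_P(1).$$

By Pinsker's inequality, the joint laws of samples and answers under $\mathbb P_0$ and $\mathbb P_*$ differ by $o(1)$ in total variation. Step 5 of Appendix B.1 now applies with $\zeta'=0$ and $v=v_1$. Letting $c\downarrow0$ gives the claim. ∎
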